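\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Pd}{\mathscr{P}}
\newcommand{\Vel}{\mathscr{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Can}{\mathcal{C}}
\newcommand{\Diss}{\mathcal{D}}
\newcommand{\Lop}{\mathsf{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\KL}[2]{\operatorname{KL}(#1\,\|\,#2)}

\title{Convergence of Newton Matching:\\A Short Proof by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
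\maketitle

\begin{abstract}
Newton Matching, introduced by Li, Wang, Giaretta, and Azizan, trains a flow model toward a density known only up to normalization. Its main theorem gives the exact terminal density after one stage, strict descent of the reverse Kullback--Leibler (KL) divergence, global convergence under either of two conditions, and local quadratic convergence. In this paper, we give a short, self-contained proof of all these statements. The principal simplification concerns global convergence. Each log-density ratio to the target lies below a convex combination of the previous ratio and its mean, so one application of convexity replaces the original analysis of the unrolled iteration. Strictness of descent follows from normalization, and no stochastic calculus is needed. The proof also dispenses with a blanket regularity assumption and weakens both sufficient conditions for reverse-KL convergence.
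\end{abstract}

\section{Introduction}

Flow matching \cite{lipman} learns a generative model by regression on samples from the target. In reward fine-tuning and Boltzmann sampling there are no such samples, and one knows only that
\[
\pi(x)\propto\mu(x)e^{\tau r(x)}
\]
for a reference factor $\mu>0$, a reward $r$, and an inverse temperature $\tau>0$. Several methods keep the regression form by repeatedly correcting the current model on its own samples \cite{tilt,nft}. Li, Wang, Giaretta, and Azizan \cite{nm} organized these methods around one iteration, \emph{Newton Matching}. Their main theorem, stated as a chain of results in \cite[Sections 5.2, 6.3, and 7]{nm}, computes the terminal density after one stage and establishes strict KL descent, global convergence, and local quadratic convergence.

Two lines of earlier work are close to this theorem. The update $\rho\mapsto\rho^{1-\lambda}\pi^\lambda$, once normalized, is entropic mirror descent \cite{chopin}, and its continuous-time limit is the birth--death flow \cite{lu}. In both cases the density has a closed form at all times. A Newton Matching stage multiplies this update by a state-dependent factor $e^{-\Diss}$, where $\Diss$ is an integral along the new flow. Corrections of this kind also arise for guided diffusion models \cite{skreta,jiang}. Here they must be controlled over infinitely many stages. The only proof we know is the original one \cite[Appendix B.1]{nm}, which unrolls the iteration and separately estimates a Toeplitz average, the contribution of the initial density, and the accumulated corrections.

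Our observation is that this part of the analysis needs only a one-step inequality. Write $h_k=\log(\rho_k/\pi)$ for the $k$th iterate, and let $\lambda_k\in(0,1]$ be the damping factor. Since $\Diss\ge0$,
\begin{equation}\label{eq:key}
h_{k+1}\le(1-\lambda_k)h_k+\lambda_k\KL{\rho_k}{\pi}.
\end{equation}
This inequality survives the application of any nondecreasing convex function and integration against the fixed density $\pi$. A suitable choice of the function turns it into a scalar recursion for exactly the quantity to be controlled.

Our contributions are as follows.
\begin{enumerate}[leftmargin=*]
\item \textbf{Self-calibration by convexity.} The central step toward global convergence is that $h_k$ becomes asymptotically constant in $L^1(\rho_k)$. We deduce this from \eqref{eq:key} in a few lines (Theorem~\ref{thm:self}).

\item \textbf{Global convergence from a scalar inequality.} One pointwise inequality identifies the limit (Theorem~\ref{thm:global}). It replaces an argument by contradiction through a binary data-processing lemma, and it needs the forward KL to be bounded only along a subsequence.

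\item \textbf{One chain rule for densities and velocities.} Lemma~\ref{lem:chain} with the exponential gives the exact density update. With the logarithm it gives the velocity form of convergence, which \cite[Appendix D]{nm} derives from a posterior-preserving SDE and It\^o's formula. Strictness of descent follows from normalization, in place of the injectivity of Gaussian convolution.

\item \textbf{Local convergence from a Taylor remainder.} The full step is a first-order Taylor approximation of the target velocity. This gives the quadratic rate without differentiating the iteration map (Theorem~\ref{thm:local}).
\end{enumerate}

The tools are classical. Lemma~\ref{lem:chain} is a local form of the general relative entropy identity \cite{mmp}, and a version of its exponential case appears in \cite[Appendix G.1.1]{nm}. Lemma~\ref{lem:avg} is standard in fixed-point theory \cite{xu}, Proposition~\ref{prop:vel} is a form of Verd\'u's mismatched-estimation identity \cite{verdu}, and the Taylor argument is the usual one for Newton's method. We prove each of them below and use no result of \cite{nm}. The Riemannian interpretation, the continuation scheme, and the regression algorithms of \cite{nm} are outside our scope.

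\section{Preliminaries}

This section recalls the standard facts about interpolants and flows that we use.

\subsection{Probability Paths and Canonical Velocities}

Fix $p_0=\mathcal N(0,I)$ on $\R^d$ and a schedule $\alpha,\beta\in C^1([0,1])$, positive on $(0,1)$, with $\alpha_0=\beta_1=0$ and $\alpha_1=\beta_0=1$. For $t\in(0,1)$ put
\[
a_t:=\frac{\dot\alpha_t}{\alpha_t},\qquad
\kappa_t:=\beta_t^2\Big(\frac{\dot\alpha_t}{\alpha_t}-\frac{\dot\beta_t}{\beta_t}\Big),
\]
and assume $\kappa_t>0$. The kernel $p_{t|1}(x|z)=\mathcal N(x;\alpha_tz,\beta_t^2I)$ is transported by the conditional velocity
\begin{equation}\label{eq:cond}
v_{t|1}(x|z)=\dot\alpha_tz+\frac{\dot\beta_t}{\beta_t}(x-\alpha_tz)
=a_tx+\kappa_t\nabla_x\log p_{t|1}(x|z).
\end{equation}
For a continuous integrable function $g$, define
\[
p^g_t(x):=\int p_{t|1}(x|z)g(z)\,\dd z\quad(t<1),\qquad p_1^g:=g,
\]
so that $p_0^g=p_0\int g$. For $(t,x)$ in a compact subset of $(0,1)\times\R^d$, the kernel, its time derivative, and its spatial derivatives are bounded uniformly in $z$. Hence $p^g$ can be differentiated under the integral for $0<t<1$. It is also jointly continuous on $[0,1]\times\R^d$. At $t=0$ this follows from dominated convergence. At $t=1$ it holds because the kernel is an approximate identity that tends to zero uniformly away from $z=x$.

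The \emph{canonical velocity} $v^\rho$ of a positive continuous density $\rho$ is the average of \eqref{eq:cond} under the posterior $\rho(z)p_{t|1}(x|z)/p_t^\rho(x)$, that is,
\begin{equation}\label{eq:can}
v_t^\rho(x)=a_tx+\kappa_t\nabla\log p_t^\rho(x).
\end{equation}

\subsection{Flows and Terminal Densities}

Let $C^1_{\rm lin}$ be the space of $C^1$ vector fields with finite norm $|v(0)|+\|\nabla v\|_\infty$. A field $v\in L^1([0,1];C^1_{\rm lin})$ generates a flow of $C^1$ diffeomorphisms, which carries $p_0$ to a positive continuous density $\T(v)$ at time $1$. Along every trajectory $\dot Y_t=v_t(Y_t)$, Liouville's formula reads
\begin{equation}\label{eq:liouville}
\log\T(v)(Y_1)=\log p_0(Y_0)-\int_0^1\nabla\cdot v_t(Y_t)\,\dd t.
\end{equation}

\section{Problem Formulation}

We work throughout in the setting of \cite[Appendix A.3.1]{nm}, where it is called a compatible smooth realization.

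\begin{assumption}\label{ass}
The set $\Pd$ consists of positive continuous densities with finite second moments, and $\pi\in\Pd$. There is a Banach space $\B$ of continuous functions, containing the constants, such that $\rho\mapsto[\log\rho]$ is a bijection from $\Pd$ onto an open subset of $\B/\R$. We use this map as a chart. There is a closed subspace $\Vel\subset L^1([0,1];C^1_{\rm lin})$ such that $\T:\Vel\to\Pd$ and $\Can:\Pd\to\Vel$, $\Can(\rho)=v^\rho$, are well defined and smooth.
\end{assumption}

In \cite{nm} it is further assumed that all quantities are as regular and integrable as the computations require. We do not need this. The necessary integrability comes from the openness of the chart: for $\rho\in\Pd$ and $f\in\B$, both functions $\rho e^{\pm\delta f}$ are integrable for some $\delta>0$, so
\begin{equation}\label{eq:int}
\E_\rho[e^{\delta|f|}]<\infty.
\end{equation}
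In particular, the KL divergence between any two members of $\Pd$ is finite.

For $f\in\B$, the \emph{canonical lift} $\Gamma^{\rho,f}\in\Vel$ is the derivative of $\Can$ at $\rho$ in the chart direction $[f]$. It is given by
\begin{equation}\label{eq:lift}
\Gamma_t^{\rho,f}=\kappa_t\nabla V_t^\rho[f],\qquad V_t^\rho[f]:=p_t^{\rho f}/p_t^\rho .
\end{equation}
Indeed, \eqref{eq:int} allows us to differentiate \eqref{eq:can} pointwise along $\rho_\varepsilon\propto\rho e^{\varepsilon f}$ at $\varepsilon=0$, which gives $\kappa_t\nabla V_t^\rho[f]$. This agrees with the derivative in $\Vel$, since convergence in $\Vel$ implies pointwise convergence for a.e.\ $t$ along a subsequence.

\emph{Newton Matching} starts from $\rho_0\in\Pd$ and iterates
\begin{equation}\label{eq:iter}
\rho_{k+1}=\T\big(v^{\rho_k}+\eta_k\Gamma^{\rho_k,\tilde r^{\rho_k}}\big),\qquad \eta_k\in(0,\tau],
\end{equation}
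where the regularized reward is
\begin{equation}\label{eq:reward}
\tilde r^\rho:=r-\frac1\tau\log\frac\rho\mu=-\frac1\tau\log\frac\rho\pi+\mathrm{const}\in\B .
\end{equation}
The main theorem of \cite{nm} consists of Theorems~\ref{thm:update}, \ref{thm:descent}, \ref{thm:self}, \ref{thm:global}, and~\ref{thm:local} below.

\section{Exact Density Update and Value Ascent}

This section computes the effect of a finite step along a canonical lift. On $(0,1)\times\R^d$, consider the linear operator
\[
\Lop w:=\partial_tw+\nabla\cdot(a_tx\,w+\kappa_t\nabla w).
\]
For $w>0$, it is the residual of the continuity equation for $w$ with velocity $a_tx+\kappa_t\nabla\log w$.

\begin{lemma}\label{lem:chain}
Let $\rho\in\Pd$, let $g$ be continuous and integrable, and put $V=p^g/p^\rho$. If $\theta$ is $C^2$ on an open interval containing the range of $V$, then
\[
\Lop\big(p^\rho\,\theta(V)\big)=\kappa_t\,\theta''(V)\,|\nabla V|^2\,p^\rho .
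\]
\end{lemma}

\begin{proof}
By \eqref{eq:cond}, the continuity equation of the kernel is $\Lop p_{t|1}(\cdot|z)=0$. Integrating in $z$ gives $\Lop p^\rho=\Lop p^g=0$. The product rule then gives, for any $\psi$ of class $C^{1,2}$,
\[
\Lop(p^\rho\psi)=p^\rho\big(\partial_t\psi+(a_tx+2\kappa_t\nabla\log p^\rho)\cdot\nabla\psi+\kappa_t\Delta\psi\big).
\]
Hence $\Lop(p^\rho\theta(V))=\theta'(V)\Lop(p^\rho V)+\kappa_t\theta''(V)|\nabla V|^2p^\rho$, and $\Lop(p^\rho V)=\Lop p^g=0$.
\end{proof}

\begin{theorem}[{\cite[Section 5.2]{nm}}]\label{thm:update}
Let $\rho\in\Pd$, $f\in\B$, and $\eta>0$. Put $\bar v=v^\rho+\eta\Gamma^{\rho,f}$ and $q=\T(\bar v)$. Define the path dissipation
\[
\Diss(x)=\Diss_{\rho,\eta,f}(x):=\eta^2\int_0^1\kappa_t\big|\nabla V_t^\rho[f](Y_t)\big|^2\,\dd t\ge0,
\]
where $Y$ is the trajectory of $\bar v$ with $Y_1=x$. Then
\begin{gather}
q=\rho\exp\big(\eta(f-\E_\rho[f])-\Diss\big),\label{eq:update}\\
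\eta\big(\E_q[f]-\E_\rho[f]\big)=\KL{q}{\rho}+\E_q[\Diss].\label{eq:ascent}
\end{gather}
If $f$ is constant, then $q=\rho$. Otherwise $\E_q[\Diss]>0$, and hence $\E_q[f]>\E_\rho[f]$.
\end{theorem}

\begin{proof}
Subtracting a constant, assume $\E_\rho[f]=0$. Put $V=V^\rho[f]$ and $G=p^\rho e^{\eta V}$. Then $G$ is positive and continuous on $[0,1]\times\R^d$, and
\[
G_0=p_0,\qquad G_1=\rho e^{\eta f},\qquad \bar v_t=a_tx+\kappa_t\nabla\log G_t .
\]
Lemma~\ref{lem:chain} with $g=\rho f$ and $\theta(y)=e^{\eta y}$ gives, for $0<t<1$,
\[
\frac{\dd}{\dd t}\log G_t(Y_t)+\nabla\cdot\bar v_t(Y_t)
=\frac{\Lop G}{G}(t,Y_t)=\eta^2\kappa_t|\nabla V_t(Y_t)|^2 .
\]
The divergence is integrable in $t$ and the right side is nonnegative, so we may integrate over $(0,1)$. By \eqref{eq:liouville}, the result is $\log G_1(x)-\log q(x)=\Diss(x)$, which is \eqref{eq:update}. In particular $\Diss\in\B$. Taking logarithms in \eqref{eq:update} and integrating against $q$ gives \eqref{eq:ascent}.

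If $f\equiv0$, then $\Diss\equiv0$ and $q=\rho$. If $\E_q[\Diss]=0$, then $\Diss\equiv0$, and the normalization of $q$ gives $\E_\rho[e^{\eta f}-1-\eta f]=0$. Since $e^y>1+y$ for $y\ne0$, this forces $f\equiv0$.
\end{proof}

The case $f\equiv0$ also shows that $\T(v^\rho)=\rho$.

\section{Convergence Guarantees}

Section~\ref{sec:global} derives descent and global convergence from \eqref{eq:update}. Section~\ref{sec:local} proves the local rate.

\subsection{KL Descent and Global Convergence}\label{sec:global}

Along the iteration \eqref{eq:iter}, write
\[
\lambda_k=\frac{\eta_k}{\tau},\quad h_k=\log\frac{\rho_k}{\pi},\quad
K_k=\KL{\rho_k}{\pi},\quad F_k=\KL{\pi}{\rho_k},\quad
\Diss_k=\Diss_{\rho_k,\eta_k,\tilde r^{\rho_k}} .
\]

\subsubsection{Finite-Stepsize KL Descent}

\begin{theorem}[{\cite[Sections 6.3 and 7.1.1]{nm}}]\label{thm:descent}
Every stage satisfies
\begin{equation}\label{eq:rec}
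h_{k+1}=(1-\lambda_k)h_k+\lambda_kK_k-\Diss_k ,
\end{equation}
and, for every $p\in\Pd$, the three-point identity
\begin{equation}\label{eq:three}
\KL{p}{\rho_{k+1}}=(1-\lambda_k)\KL{p}{\rho_k}+\lambda_k\big(\KL{p}{\pi}-K_k\big)+\E_p[\Diss_k].
\end{equation}
Moreover, $K_{k+1}\le K_k$, with equality if and only if $\rho_k=\rho_{k+1}=\pi$.
\end{theorem}

\begin{proof}
Substituting \eqref{eq:reward} into \eqref{eq:update} gives \eqref{eq:rec}. Subtracting both sides from $\log(p/\pi)$ and integrating against $p$ gives \eqref{eq:three}. For $p=\rho_{k+1}$ this reads
\[
\lambda_k(K_k-K_{k+1})=(1-\lambda_k)\KL{\rho_{k+1}}{\rho_k}+\E_{\rho_{k+1}}[\Diss_k].
\]
If $\rho_k\ne\pi$, then $\tilde r^{\rho_k}$ is nonconstant, and the right side is positive by Theorem~\ref{thm:update}. If $\rho_k=\pi$, the same theorem gives $\rho_{k+1}=\pi$.
\end{proof}

Thus $K_k$ decreases to a limit $K_\infty\in[0,K_0]$, and \eqref{eq:key} holds.

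\subsubsection{Self-Calibration}

We first record the scalar fact needed in the next two theorems. Write $y_+=\max\{y,0\}$.

\begin{lemma}\label{lem:avg}
Let $\lambda_k\in(0,1]$ with $\sum_k\lambda_k=\infty$. If real sequences satisfy $u_{k+1}\le(1-\lambda_k)u_k+\lambda_kb_k$, then $\limsup u_k\le\limsup b_k$.
\end{lemma}

\begin{proof}
If $c>\limsup b_k$, then $(u_{k+1}-c)_+\le(1-\lambda_k)(u_k-c)_+\le e^{-\lambda_k}(u_k-c)_+$ for all large $k$. Hence $(u_k-c)_+\to0$.
\end{proof}

\begin{theorem}[{\cite[Section 7.1.2]{nm}}]\label{thm:self}
If $\sum_k\eta_k=\infty$, then $\E_{\rho_k}|h_k-K_\infty|\to0$.
\end{theorem}

\begin{proof}
The function $\varphi(y)=(y-K_\infty)_+\,e^y$ is nondecreasing and convex, being a product of two nonnegative functions with these properties. Since $\pi e^{h_k}=\rho_k$,
\[
m_k:=\E_\pi[\varphi(h_k)]=\E_{\rho_k}[(h_k-K_\infty)_+]<\infty .
\]
Apply $\varphi$ to \eqref{eq:key} and integrate against $\pi$:
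\[
m_{k+1}\le(1-\lambda_k)m_k+\lambda_k\varphi(K_k).
\]
As $\varphi(K_k)\to0$, Lemma~\ref{lem:avg} gives $m_k\to0$. Finally, $|y|=2y_+-y$ gives
\[
\E_{\rho_k}|h_k-K_\infty|=2m_k-(K_k-K_\infty)\to0.\qedhere
\]
\end{proof}

\subsubsection{Global KL Convergence}

It remains to show that $K_\infty=0$.

\begin{theorem}[{cf.\ \cite[Section 7.1.3]{nm}}]\label{thm:global}
Assume $\sum_k\eta_k=\infty$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\liminf_kF_k<\infty$, then $K_k\to0$.
\item If $\E_\pi[\Diss_k]/\eta_k$ is bounded, then $K_k\to0$. If it tends to zero, then also $F_k\to0$.
\end{enumerate}
The canonical velocities converge correspondingly, since
\begin{equation}\label{eq:velconv}
K_k=\int_0^1\frac{1}{\kappa_t}\E_{p_t^{\rho_k}}|v_t^{\rho_k}-v_t^\pi|^2\,\dd t,\qquad
F_k=\int_0^1\frac{1}{\kappa_t}\E_{p_t^{\pi}}|v_t^{\rho_k}-v_t^\pi|^2\,\dd t .
\end{equation}
\end{theorem}

\begin{proof}
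(a) For every $M>0$ and $y\in\R$,
\[
1-e^y\le |y|e^{M+y}+\frac{e^y-y}{M}.
\]
Indeed, both terms on the right are nonnegative. The first is at least $|y|\ge1-e^y$ when $y\ge-M$, and the second is at least $1$ when $y<-M$. Take $y=h_k-K_\infty$ and integrate against $\pi$. Since $\pi e^y=e^{-K_\infty}\rho_k$ and $e^{-K_\infty}\le1$, we get
\[
1-e^{-K_\infty}\le e^M\,\E_{\rho_k}|h_k-K_\infty|+\frac{1+K_\infty+F_k}{M}.
\]
Let $k\to\infty$ along a subsequence on which $F_k$ is bounded, using Theorem~\ref{thm:self}, and then let $M\to\infty$. This gives $K_\infty=0$.

(b) Taking $p=\pi$ in \eqref{eq:three} gives $F_{k+1}\le(1-\lambda_k)F_k+\E_\pi[\Diss_k]$. By Lemma~\ref{lem:avg},
\[
\limsup F_k\le\tau\limsup\E_\pi[\Diss_k]/\eta_k .
\]
Both claims follow from this bound and (a).

The identities \eqref{eq:velconv} are instances of Proposition~\ref{prop:vel}, proved in Appendix~\ref{app}.
\end{proof}

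\begin{remark}
The anti-collapse condition of \cite{nm} is $\sup_kF_k<\infty$, which is covered by (a). Its vanishing-dissipation condition is $F_0<\infty$ together with $\E_\pi[\Diss_k]/\eta_k\to0$, which is covered by (b).
\end{remark}

\subsection{Local Quadratic Convergence}\label{sec:local}

As in \cite{nm}, the distance between densities is $d(\rho,\rho')=\|[\log\rho]-[\log\rho']\|_{\B/\R}$, and the distance between $v^\rho$ and $v^{\rho'}$ is defined to be $d(\rho,\rho')$. The next theorem therefore covers densities and canonical velocities at once.

\begin{theorem}[{\cite[Section 7.2.1]{nm}}]\label{thm:local}
There are $R,C\in(0,\infty)$ such that, whenever $\rho\in\Pd$ and $d(\rho,\pi)<R$, the full step $q=\T(v^\rho+\tau\Gamma^{\rho,\tilde r^\rho})$ satisfies
\[
d(q,\pi)\le C\,d(\rho,\pi)^2 .
\]
If $\eta_k\equiv\tau$ and $d(\rho_0,\pi)<\min\{R,1/C\}$, then all iterates stay in this ball, and
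\[
C\,d(\rho_k,\pi)\le\big(C\,d(\rho_0,\pi)\big)^{2^k}\to0 .
\]
\end{theorem}

\begin{proof}
By \eqref{eq:reward}, $[\tau\tilde r^\rho]=[\log\pi]-[\log\rho]$. So $\bar v=v^\rho+\tau\Gamma^{\rho,\tilde r^\rho}$ is, in the chart, the first-order Taylor polynomial of $\Can$ at $\rho$, evaluated at $\pi$. The second derivative of $\Can$ is bounded on a ball around $\pi$, and on that ball
\[
\|\bar v-v^\pi\|_{\Vel}\le M\,d(\rho,\pi)^2
\]
for some $M>0$. The smooth map $\T$ is Lipschitz near $v^\pi$, with some constant $L>0$, and $\T(v^\pi)=\pi$. For small enough $R$, the first claim follows with $C=LM$. The second follows by induction, because $Cs^2\le s$ for $0\le s<1/C$.
\end{proof}

\section{Conclusion}

The descent and global convergence of Newton Matching rest on the pointwise recursion \eqref{eq:rec}, which comes from a chain rule and Liouville's formula. Self-calibration uses only the sign of the dissipation, and it reduces to a scalar recursion once the right convex function is applied. The local rate is a Taylor remainder in velocity space. We have not determined whether $K_k\to0$ holds without either condition of Theorem~\ref{thm:global}.

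\appendix

\section{KL Divergence as a Velocity Discrepancy}\label{app}

This appendix proves the identity behind \eqref{eq:velconv}. It is used only to restate KL convergence in terms of velocities.

\begin{proposition}\label{prop:vel}
For $\rho,\sigma\in\Pd$,
\[
\KL{\rho}{\sigma}=\int_0^1\frac1{\kappa_t}\E_{p_t^\rho}|v_t^\rho-v_t^\sigma|^2\,\dd t .
\]
\end{proposition}

\begin{proof}
Put $w=p^\rho\log(p^\rho/p^\sigma)$ and $H(t)=\int w_t=\KL{p_t^\rho}{p_t^\sigma}$. Lemma~\ref{lem:chain} with $g=\sigma$ and $\theta=-\log$, together with \eqref{eq:can}, gives
\[
\Lop w=\kappa_t^{-1}|v^\rho-v^\sigma|^2p^\rho\ge0 .
\]
Data processing gives $H(t)\le H(1)<\infty$. Since $w\ge p^\rho-p^\sigma$, it follows that $\|w_t\|_{L^1}\le H(1)+2$.

Let $\chi\in C_c^\infty(\R^d)$ be radially nonincreasing and equal to $1$ near the origin, and put $\chi_n=\chi(\cdot/n)$. For $0<s<t<1$, integration by parts gives
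\[
\int(w_t-w_s)\chi_n\,\dd x=\int_s^t\!\!\int\chi_n\,\Lop w\,\dd x\,\dd u
+\int_s^t\!\!\int w_u\,(a_ux\cdot\nabla\chi_n-\kappa_u\Delta\chi_n)\,\dd x\,\dd u .
\]
The last bracket is uniformly bounded and tends to zero pointwise, while $\chi_n\uparrow1$. Dominated and monotone convergence therefore give $H(t)-H(s)=\int_s^t\int\Lop w$.

As $t\uparrow1$, Fatou's lemma for $w_t-p_t^\rho+p_t^\sigma\ge0$, together with $H(t)\le H(1)$, gives $H(t)\to\KL{\rho}{\sigma}$. As $s\downarrow0$, we argue as in \cite[Appendix D.5]{nm}: for independent $X\sim\rho$ and $X'\sim\sigma$, joint convexity of the KL divergence gives
\[
0\le H(s)\le\E\big[\KL{p_{s|1}(\cdot|X)}{p_{s|1}(\cdot|X')}\big]=\frac{\alpha_s^2}{2\beta_s^2}\,\E|X-X'|^2\to0 .\qedhere
\]
\end{proof}

\end{document}
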